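# Mixing Replaces Contraction in Policy Optimization by Back-propagating through Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy gradient obtained by back-propagating through a learned model is biased by errors in the model's predictions and derivatives. Li et al. (2022) bound this bias, and the resulting convergence rate, for uniformly ergodic systems. Their bound requires contracting dynamics and grows like $(1-\gamma)^{-3}$ in the discount factor $\gamma$. We remove the contraction requirement. If trajectories separate at rate at most $\lambda$ and the chain mixes at rate $\rho$, the bias can be made to vanish with the model errors whenever $\gamma\rho\lambda<1$. Up to logarithms, our bound is linear in the gradient errors and proportional to $(1-\gamma)^{-1}$. The prediction error enters with any exponent below $\min\{1,\beta\}$, where $\beta=\log(1/(\gamma\rho\lambda))/\log\lambda$. We derive a convergence rate and prove that no method using only the learned models can improve the threshold, the exponents or the order in $1-\gamma$. In particular, accurate transition Jacobians improve the worst-case exponent exactly when $\gamma\rho\lambda^{3/2}<1$.

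## 1 Introduction

Model-based reinforcement learning fits a model of the environment and optimizes a policy on it. When the model is differentiable, the policy gradient can be computed by the chain rule along simulated trajectories (Heess et al., 2015; Clavera et al., 2020). Its accuracy then depends on the prediction error $\epsilon_f$ and on the errors $\epsilon_f^g$ and $\epsilon_r^g$ in the derivatives of the transition and the reward.

Li et al. (2022, Theorem 1) bound the bias by

$$\epsilon_M\le C_6\epsilon_r^g+C_7\epsilon_f^g+C_8\epsilon_f. \tag{1}$$

Their Theorem 2 shows that the squared gradient norm decreases to the level $\epsilon_M^2$. The constants in (1) have orders $(1-\gamma)^{-2}$, $(1-\gamma)^{-3}$ and $(1-\gamma)^{-3}$.

The proof needs learned and true trajectories to stay close forever. If the Lipschitz constant $L_f$ of the dynamics is at least one, the only time-uniform value of $C_8$ it supplies is of order $1/\epsilon_f$, so the last term does not vanish. A remark in their Appendix C.1 restricts the theorem to $L_f<1$ and calls for an additional assumption on the distance between trajectories when the dynamics expand in places.

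In this paper, we show that their uniform ergodicity assumption, which they use only to handle sampling noise, can replace contraction. Although the derivative of a single trajectory may grow like $\lambda^t$, mixing forces cancellation on average. The derivative of the expected reward after $t$ steps is at most $(\rho\lambda)^te^{o(t)}$. This needs no transition density, no policy score function and no smoothness beyond Lipschitz first derivatives.

The contributions are the following.

1. We bound the bias throughout the range $\gamma\rho\lambda<1$, for one learned model and for separate prediction and gradient models (Theorem 1). In the setting of (1), the bound holds for every $L_f$ and has order $(1-\gamma)^{-1}$ up to logarithms of the errors.
2. We prove a convergence rate in the same range, deriving the required smoothness of the objective (Theorem 2).
3. We prove lower bounds for all methods (Theorem 3). They match the upper bounds up to logarithms when $\gamma\rho\lambda^2<1$, and up to an arbitrarily small loss in the exponent otherwise.

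## 2 Preliminaries

**Reinforcement Learning:** The state space $\mathcal S\subset\mathbb R^d$ is compact and convex, with nonempty interior and diameter $D$. The policy has parameter $\phi\in\mathbb R^p$. After reparameterization, the i.i.d. variables $\xi_t$ contain the policy noise and the transition noise. Substituting the policy into the transition and the reward gives maps $F_\phi$ and $R_\phi$ with

$$s_{t+1}=F_\phi(s_t,\xi_t),\qquad J(\phi)=\mathbb E\sum_{t\ge0}\gamma^tR_\phi(s_t,\xi_t),\qquad s_0\sim p_0,$$

where $\gamma\in(0,1)$. We usually omit $\phi$. Write

$$Pg(s)=\mathbb E\,g(F(s,\xi)),\qquad \bar r(s)=\mathbb E\,R(s,\xi),\qquad V_H=\sum_{t<H}\gamma^tP^t\bar r,\qquad V=V_\infty.$$

**Policy Gradient Calculated Using Two Models:** A *prediction model* $\tilde F(s,\xi)\in\mathcal S$ generates rollouts $\tilde s_{t+1}=\tilde F(\tilde s_t,\xi_t)$ from $\tilde s_0\sim p_0$. Its transition operator is $\tilde P$. A *gradient model* supplies measurable functions $A,B,u,v$ of $(\phi,s,\xi)$, which stand for $D_sF$, $D_\phi F$, $\nabla_sR$ and $\nabla_\phi R$. They need not be derivatives of the prediction model.

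For a bounded measurable vector field $w$ on $\mathcal S$, define

$$\mathcal Bw(s)=\mathbb E\big[u(s,\xi)+\gamma A(s,\xi)^\top w(\tilde F(s,\xi))\big],$$

$$G(w)=\sum_{t\ge0}\gamma^t\,\mathbb E\big[v(\tilde s_t,\xi_t)+\gamma B(\tilde s_t,\xi_t)^\top w(\tilde s_{t+1})\big].$$

The operator $\mathcal B$ performs one step of back-propagation. Let $w_0=0$, $w_H=\mathcal Bw_{H-1}$ and $G_H=G(w_H)$. Then $G_H$ is the mean of the estimator that differentiates the current reward and the next $H$ rewards with respect to each action. The untruncated mean studied in (1) is $G_\infty=\lim_HG_H$.

**Notations:** Norms are Euclidean or operator norms, $\|\cdot\|_\infty$ is the supremum over $\mathcal S$, and $\operatorname{osc}g=\sup g-\inf g$. The model errors are numbers in $[0,1]$ such that, for all $s$ and $\phi$,

$$\mathbb E\|\tilde F-F\|\le\epsilon_f,\qquad \mathbb E\big(\|A-D_sF\|+\|B-D_\phi F\|\big)\le\epsilon_f^g,$$

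$$\mathbb E\big(\|u-\nabla_sR\|+\|v-\nabla_\phi R\|\big)\le\epsilon_r^g.$$

By the chain rule, the error bounds of Li et al. imply these, up to a factor depending on the Lipschitz constant of the policy.

## 3 Related Work

**Bias of back-propagation through a model:** Clavera et al. (2020) bound the gradient error using the derivative errors of a model and a critic. Zhang et al. (2023) allow expansion, with a bias bound that grows exponentially in the rollout length. Westenbroek et al. (2023) evaluate model derivatives on real trajectories and assume exponential bounds on Jacobian products, as we do in Assumption 2. The recent bound of Wang et al. (2026) accounts for data coverage but assumes that both closed-loop systems contract. These bias bounds do not exploit mixing.

**Regularity of the objective:** Without mixing, $\gamma\lambda<1$ is the usual condition for a Lipschitz value function. Beyond it, only Hölder continuity is guaranteed (Wang et al., 2023; Harder & Peitz, 2024). Our main lower bound adapts a saturating linear example of Wang et al. (2023) by smoothing it and adding random resets.

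**Derivatives of Markov semigroups:** Hairer & Majda (2010) prove linear response from a spectral gap in a $C^1$ norm, which they obtain from an assumed gradient estimate. Devraj et al. (2020) give conditions for ergodicity in a weighted Sobolev norm, and Galatolo & Giulietti (2019) treat regularizing additive noise. To our knowledge, the rate $\rho\lambda$ has not previously been derived from total variation mixing for general random maps with Lipschitz derivatives.

**Tools:** We use Steklov smoothing and dyadic decomposition from approximation theory (DeVore & Lorentz, 1993), and an inequality of the type introduced by Doeblin & Fortet (1937). Treating a map as affine at small scales is also the idea behind paracomposition (Alinhac, 1986). Fitting a critic through the gradient of its Bellman residual follows D'Oro & Jaśkowski (2020). The optimization argument follows Ghadimi & Lan (2013), with weak smoothness handled as in Devolder et al. (2014).

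## 4 Model-Based Policy Optimization by Considering the Mixing Rate

We first bound the bias and derive the convergence rate. We then give lower bounds and determine when a gradient model helps. All proofs are in Appendix A.

### 4.1 Convergence Rate without Contraction

The following assumptions hold for every $\phi$, with $K,L_1,\lambda,m\ge1$ and $\rho\in(0,1)$.

**Assumption 1** (Lipschitz). *For each $\xi$, the maps $F$ and $R$ are differentiable in $(s,\phi)$. Their derivatives are bounded by $K$ and are $K$-Lipschitz. Also $0\le R\le K$.*

**Assumption 2** (Sensitivity). *Along every trajectory, $\|\partial s_t/\partial s_0\|\le L_1\lambda^t$.*

**Assumption 3** (Uniform ergodicity). *There is a distribution $\mu_\phi$ with $d_{TV}(P^t(s,\cdot),\mu_\phi)\le m\rho^t$ for all $s$ and $t$.*

Assumption 2 only names a growth rate, since it always holds with $L_1=1$ and $\lambda=\max\{1,\sup\|D_sF\|\}$. Li et al. state their sensitivity assumption in expectation, but the proof of their Lemma 2 uses our pathwise form with $\lambda=1$, for both the true and the learned model. We also make explicit the convexity of $\mathcal S$ and the Lipschitz continuity of the policy's derivative, which they do not list.

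Suppose $\gamma\rho\lambda<1$. Fix $\bar\rho\in(\rho,1)$ and $b<1$ with $\gamma\bar\rho\lambda\le b$. Constants denoted by $C$ depend only on $\mathcal S,K,L_1,\lambda,m,\rho,\bar\rho$ and $b$. When $\lambda=1$ we can take $b=\bar\rho$, so they are uniform over all $\gamma<1$.

Let $\psi(x)=x\log(e/x)$ on $(0,1]$ and $\psi(x)=1$ for $x\ge1$. Put $\Sigma_i=\sum_{t\ge0}(\gamma\lambda^i)^t\in[1,\infty]$ and

$$\Omega(x)=\min\Big\{\sum_{t\ge0}b^t\psi(\lambda^tx),\ \Sigma_2x\Big\},\qquad \Psi(x)=x\min\{\log(e+1/x),\ \Sigma_1\}.$$

All three functions are zero at zero. The total model error is

$$\mathcal E=\epsilon_r^g+\epsilon_f^g+\Omega(\epsilon_f).$$

Finally, with the constant $C_V$ of Lemma 4, let $\mathcal W$ be the class of functions $W\in C^1(\mathcal S)$ satisfying

$$\|\nabla W\|_\infty\le C_V,\qquad\|\nabla W(x)-\nabla W(y)\|\le C_V\Omega(\|x-y\|).$$

**Theorem 1.** *Suppose the environment satisfies Assumptions 1–3 and $\gamma\rho\lambda<1$. Then $J$ is continuously differentiable, and the following hold at every $\phi$.*

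*(a) One model. Suppose a learned model $(\tilde F,\tilde R)$ also satisfies Assumptions 1–3, and $A,B,u,v$ are its derivatives. Then $G_\infty$ is the gradient of its return, and for all $H\le\infty$,*

$$\|G_H-\nabla J\|\le\frac C{1-\gamma}\big(\Psi(\mathcal E)+b^H\big). \tag{2}$$

*(b) Two models. Suppose $\mathbb E\|A(\tilde s_{j-1},\xi_{j-1})\cdots A(\tilde s_0,\xi_0)\|\le L_1\lambda^j$ for all $j$ and all initial states. Then for finite $H$, and also for $H=\infty$ if $\gamma\lambda<1$,*

$$\|G_H-\nabla J\|\le\frac C{1-\gamma}\Big(\Psi(\mathcal E)+b^H+\mathcal E\sum_{j<H}(\gamma\lambda)^j\Big). \tag{3}$$

*(c) Two models and a critic. Assume nothing about the learned models beyond their error bounds. Every $W\in\mathcal W$ with $\|\nabla W-\mathcal B\nabla W\|_\infty\le\zeta$ satisfies*

$$\|G(\nabla W)-\nabla J\|\le\frac C{1-\gamma}\Psi(\mathcal E+\zeta). \tag{4}$$

*Such a $W$ exists with $\zeta\le C\mathcal E$.*

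**Remark:** Define

$$\beta=\frac{\log(1/(\gamma\rho\lambda))}{\log\lambda},\qquad\beta_*=\min\{1,\max\{0,\beta\}\},$$

with $\beta=\infty$ when $\lambda=1$. For any $0<\theta<\beta_*$, taking $\bar\rho$ close to $\rho$ and $b=\gamma\bar\rho\lambda$ gives

$$\Psi(\mathcal E)\le C_\theta\Big(\epsilon_r^g\log\frac e{\epsilon_r^g}+\epsilon_f^g\log\frac e{\epsilon_f^g}+\epsilon_f^\theta\Big). \tag{5}$$

If $\gamma\rho\lambda^2<1$, the last term can be replaced by $\epsilon_f\log^2(e/\epsilon_f)$. Both statements follow from (7) below.

**Remark:** The setting of (1) is part (b) with $\lambda=1$ and $H=\infty$. For that same estimator, and for every $L_f$, the bias is at most

$$\frac C{(1-\gamma)^2}\Big(\epsilon_r^g+\epsilon_f^g+\epsilon_f\min\Big\{\log\frac e{\epsilon_f},\frac1{1-\gamma}\Big\}\Big).$$

Whenever $\gamma\lambda\le1$, truncating at $H=\lceil\log(e+1/\mathcal E)/\log(1/b)\rceil$ reduces (3) to $C\Psi(\mathcal E)/(1-\gamma)$. Parts (a) and (c) retain this bound when $\gamma\lambda>1$, where individual untruncated sample gradients can diverge.

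We next consider the update $\phi_{t+1}=\phi_t+\alpha\hat g_t$, where $\hat g_t$ estimates the policy gradient.

**Theorem 2.** *Suppose Assumptions 1–3 hold, $\gamma\rho\lambda<1$, and $\mathbb E\|\hat g_t-\nabla J(\phi_t)\|^2\le\delta^2$ for all $t$. For $h\in(0,1]$, put $\Gamma=C\Psi(\Omega(h))/(1-\gamma)$, with $C$ sufficiently large, and $\alpha=h/(2\Gamma)$. Then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla J(\phi_t)\|^2\le\frac{4K\Gamma}{(1-\gamma)hT}+2\Gamma^2+\delta^2. \tag{6}$$

*For $0<\theta<\beta_*$ and $\bar\rho,b$ as in (5), the choice $h=T^{-1/(1+\theta)}$ bounds the first two terms by*

$$C_\theta(1-\gamma)^{-2}\,T^{-2\theta/(1+\theta)}.$$

*If $\gamma\rho\lambda^2<1$, taking $b\lambda<1$ and $h=T^{-1/2}/\log(eT)$ bounds them by $C(1-\gamma)^{-2}\log^2(eT)/T$.*

**Remark:** If $\hat g_t$ averages $N$ conditionally independent samples with bias at most $\epsilon_M$ and variance at most $\sigma^2$, then $\delta^2=\epsilon_M^2+\sigma^2/N$ is admissible. To sample $G(\nabla W)$, draw $\tau$ with $\Pr(\tau=t)=(1-\gamma)\gamma^t$, roll out the prediction model, and return

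$$\frac{v(\tilde s_\tau,\xi_\tau)+\gamma B(\tilde s_\tau,\xi_\tau)^\top\nabla W(\tilde s_{\tau+1})}{1-\gamma}.$$

If $v$ and $B$ are bounded by $K$, then $\sigma\le C/(1-\gamma)$, even for expanding dynamics. For $\gamma\rho\lambda^2<1$, taking $N=T$ gives the rate $\tilde O(n^{-1/2})$ in the number $n$ of rollouts. This is the rate of Li et al., now with the bias of Theorem 1.

**Remark:** Markov sampling is also covered. Suppose the $N$ samples are functions of consecutive states of a chain satisfying Assumption 3. Suppose they lie within $\sigma$ of their stationary mean, whose bias is at most $\epsilon_M$. The centered samples obey $|\mathbb E\langle Y_i,Y_j\rangle|\le2m\rho^{|i-j|}\sigma^2$. Hence $\delta^2=2\epsilon_M^2+8m\sigma^2/((1-\rho)N)$ is admissible.

### 4.2 Lower Bounds for Every Method

The next theorem constructs two environments that are compatible with the same learned model but have no common approximate stationary point.

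**Theorem 3.** *Let $\gamma,\rho\in(0,1)$, $\lambda\ge1$, $\epsilon_f\in(0,1]$ and $\epsilon_f^g,\epsilon_r^g\in[0,1]$. Put*

$$\underline\epsilon=\frac{\gamma(1-\rho)}{2\lambda(1-\gamma)}\max\Big\{\epsilon_r^g,\ \min\{\epsilon_f^g,\sqrt{\epsilon_f}\},\ \epsilon_f^{\beta_*}\Big\}.$$

*There are two environments and one learned model, all satisfying Assumptions 1–3 with $\mathcal S=[-2,2]$, $p=L_1=m=1$ and $K=\max\{10,\lambda^2\}$, such that:*

1. *The learned model, with its own derivatives, meets the three error bounds for both environments.*
2. *The two returns satisfy $|J_1'(0)-J_2'(0)|\ge2\underline\epsilon$.*
3. *For every $\phi$, at least one of the derivatives $J_i'(\phi)$ exists and has magnitude at least $\underline\epsilon$.*

**Remark:** A method that sees only the learned model behaves identically in the two environments. Its gradient estimate at $\phi=0$ therefore has bias at least $\underline\epsilon$ in one of them. Likewise, in one of them its output has gradient norm at least $\underline\epsilon$ with probability at least $1/2$. When $\gamma\rho\lambda\ge1$ we have $\beta_*=0$, so these bounds do not vanish with the model errors.

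### 4.3 When Gradient Information Matters

Consider methods that know the constants and error bounds and have unlimited access to the learned models. Call $\epsilon$ attainable if some such method always returns $\phi$ with $\mathbb E\|\nabla J(\phi)\|\le\epsilon$ in every compatible environment. The *stationarity floor* is the infimum of the attainable values.

**Corollary 1.** *Fix $\gamma,\rho,\lambda$ with $\gamma\rho\lambda<1$, and the remaining constants as in Theorem 3. Let*

$$x=\epsilon_r^g+\min\{\epsilon_f^g,\sqrt{\epsilon_f}\}+\epsilon_f^{\beta_*}.$$

*The stationarity floor is $x^{1+o(1)}$ as $x\to0$. The upper bound holds for every fixed $\mathcal S,p,K,L_1,m$.*

With exact reward derivatives, the optimal exponent of $\epsilon_f$ is therefore as follows. The last row comes from Theorem 3.

| Regime | Exact Jacobians ($\epsilon_f^g=0$) | Inaccurate Jacobians ($\epsilon_f^g=1$) |
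|---|---|---|
| $\gamma\rho\lambda^2\le1$ | $1$ | $1/2$ |
| $\gamma\rho\lambda^{3/2}<1<\gamma\rho\lambda^2$ | $\beta\in(1/2,1)$ | $1/2$ |
| $\gamma\rho\lambda<1\le\gamma\rho\lambda^{3/2}$ | $\beta\in(0,1/2]$ | $\beta$ |
| $\gamma\rho\lambda\ge1$ | $0$ | $0$ |

The first two rows support the proposal of Li et al. to learn a separate gradient model. In the last two, even exact Jacobians leave the worst-case exponent unchanged.

## 5 Conclusions and Future Work

For derivatives of expected rewards, mixing acts as an additional discount. This extends the bias and convergence guarantees for back-propagation through a model to the sharp range $\gamma\rho\lambda<1$, and it determines the optimal exponent of each model error.

Several questions remain. Our constants depend on the state dimension and have not been optimized. We do not know whether the logarithms, or the arbitrarily small loss in the exponent $\beta$, are necessary. We do not claim that (3) is optimal when $\gamma\lambda>1$. Finally, fitting the critic in Theorem 1(c) is a convex problem over an infinite-dimensional class, and we give no bound on its computational cost.

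## A Proofs of the Theorems

We collect notation and state the lemmas first. The lemmas are proved in Section A.4.

The functions $\psi$ and $\Omega$ are concave and nondecreasing, and $\Omega(x)\ge\min\{x,1\}$. The function $\Psi$ is nondecreasing, $\Psi(x)/x$ is nonincreasing, and $\Psi(x)\ge x$. Thus all three are subadditive, and multiplying an argument by $c\ge1$ multiplies the value by at most $c$.

For $\theta\in(0,1)$ we have $\psi(x)\le x^\theta/(1-\theta)$. It follows that

$$\Omega(x)\le\frac{x^\theta}{(1-\theta)(1-b\lambda^\theta)}\ \text{ if }b\lambda^\theta<1,\qquad \Omega(x)\le\frac{\psi(x)}{1-b\lambda}\ \text{ if }b\lambda<1. \tag{7}$$

In particular, $\Omega(x)\le Cx^{\theta_0}$ for some $\theta_0>0$ depending only on $b$ and $\lambda$. We say that $g$ has *modulus $c\Omega$* if $\|g(x)-g(y)\|\le c\Omega(\|x-y\|)$. A $C$-Lipschitz function on $\mathcal S$ has modulus $C\Omega$, after enlarging $C$.

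Fix an integer $k\ge3$ with $\rho^{1-2/k}<\bar\rho$. For continuous $g:\mathcal S\to\mathbb R$ and $\eta\in(0,1]$, define

$$\Delta_h^kg(x)=\sum_{j=0}^k(-1)^{k-j}\binom kjg(x+jh),$$

$$\omega(g,\eta)=\sup\{|\Delta_h^kg(x)|:\ x,x+kh\in\mathcal S,\ k\|h\|\le\eta D\},\qquad [g]=\sup_{0<\eta\le1}\frac{\omega(g,\eta)}{\eta^2}.$$

A $k$th difference is a combination of first differences, and also of second differences. Hence $\omega(g,\eta)\le2^k\operatorname{osc}g$ and $[g]\le C\operatorname{Lip}(\nabla g)$. For smooth $g$, let $|g|_k$ be the supremum of $|\partial_{\mathbf e}^kg(x)|$ over $x\in\mathcal S$ and unit vectors $\mathbf e$.

Assumption 3 is used through the inequality

$$\operatorname{osc}P^tg\le2m\rho^t\operatorname{osc}g. \tag{8}$$

**Lemma 1** (Smoothing). *For continuous $g$ and $\eta\in(0,1]$, there is a smooth $g_\eta$ with*

$$\|g-g_\eta\|_\infty\le\omega(g,\eta),\qquad|g_\eta|_k\le C\eta^{-k}\omega(g,\eta),\qquad\operatorname{Lip}(g_\eta)\le2^k\operatorname{Lip}(g).$$

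**Lemma 2** (Decomposition). *For continuous $g$, fix $x_0\in\mathcal S$ and $\eta\in(0,1]$. Put $\eta_n=2^{-n}\eta$, $g^{(0)}=g_\eta-g(x_0)$ and $\omega_0=\operatorname{osc}g$. For $n\ge1$, put $g^{(n)}=g_{\eta_n}-g_{\eta_{n-1}}$ and $\omega_n=\omega(g,\eta_{n-1})$. Then $g=g(x_0)+\sum_ng^{(n)}$ uniformly, and*

$$\|g^{(n)}\|_\infty+\eta_n\|\nabla g^{(n)}\|_\infty+\eta_n^2\|\nabla^2g^{(n)}\|_\infty\le C\omega_n. \tag{9}$$

*If $M_\eta(g):=\eta^{-1}\operatorname{osc}g+\eta[g]$ is finite, then $g\in C^1(\mathcal S)$ and*

$$\|\nabla g\|_\infty\le CM_\eta(g),\qquad\|\nabla g(x)-\nabla g(y)\|\le CM_\eta(g)\,\psi(\|x-y\|/\eta). \tag{10}$$

**Lemma 3** (Mixing damps derivatives). *If $[g]<\infty$, then for all $t\ge0$ and $\eta\in(0,1]$,*

$$\|\nabla P^tg\|_\infty\le C(\bar\rho\lambda)^tM_\eta(g),$$

$$\|\nabla P^tg(x)-\nabla P^tg(y)\|\le C(\bar\rho\lambda)^tM_\eta(g)\,\psi(\lambda^t\|x-y\|/\eta).$$

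**Lemma 4** (Value function). *There is a constant $C_V$ for which $V_H\in\mathcal W$ for all $H\le\infty$. Also $\|\nabla V-\nabla V_H\|_\infty\le Cb^H$. The return $J$ is continuously differentiable, with*

$$\nabla J=\sum_{t\ge0}\gamma^t\,\mathbb E\,q(s_t),\qquad q(s)=\mathbb E\big[\nabla_\phi R(s,\xi)+\gamma D_\phi F(s,\xi)^\top\nabla V(F(s,\xi))\big].$$

**Lemma 5** (Rough functions). *In this lemma $C$ may also depend on $c$.*

*(i) If $\|\nabla g\|_\infty\le a$ and $\nabla g$ has modulus $c\Omega$, then $\sum_t\gamma^t\|\nabla P^tg\|_\infty\le C\Psi(a)$.*

*(ii) If $g$ has modulus $c\Omega$, then $\sum_t\gamma^t\|(\tilde P-P)P^tg\|_\infty\le C\Psi(\Omega(\epsilon_f))$.*

**Lemma 6** (One step). *For $W\in\mathcal W$,*

$$\|\mathcal B\nabla W-\nabla(\bar r+\gamma PW)\|_\infty\le C\mathcal E,$$

$$\big\|\mathbb E[v+\gamma B^\top\nabla W(\tilde F)]-\mathbb E[\nabla_\phi R+\gamma D_\phi F^\top\nabla W(F)]\big\|_\infty\le C\mathcal E.$$

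### A.1 Proof of Theorem 1

The idea is to compare the learned and true systems for only one step at a time. The true operator $P$ then propagates each error, and Lemma 3 controls the result. Differentiability of $J$ is part of Lemma 4.

**Reduction to the value gradient.** We claim that every bounded measurable field $w$ satisfies

$$\|G(w)-\nabla J\|\le\frac C{1-\gamma}\big(\|w-\nabla V\|_\infty+\Psi(\mathcal E)\big). \tag{11}$$

Let $\tilde q=\mathbb E[v+\gamma B^\top w(\tilde F)]$. Then

$$G(w)-\nabla J=\sum_t\gamma^t\,\mathbb E(\tilde q-q)(\tilde s_t)+\sum_t\gamma^t\int(\tilde P^t-P^t)q\,dp_0.$$

Since $\mathbb E\|B\|\le K+1$, Lemma 6 gives $\|\tilde q-q\|_\infty\le(K+1)\|w-\nabla V\|_\infty+C\mathcal E$. This bounds the first sum.

For the second sum, take a unit vector $z\in\mathbb R^p$. By Assumption 1 and $V\in\mathcal W$, the function $g=\langle z,q\rangle$ has modulus $C\Omega$. The identity

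$$\tilde P^t-P^t=\sum_{i<t}\tilde P^{t-1-i}(\tilde P-P)P^i$$

and Lemma 5(ii) give

$$\sum_t\gamma^t\|(\tilde P^t-P^t)g\|_\infty\le\frac\gamma{1-\gamma}\sum_i\gamma^i\|(\tilde P-P)P^ig\|_\infty\le\frac{C\Psi(\mathcal E)}{1-\gamma}.$$

Taking the supremum over $z$ proves (11).

**Part (c).** Let $g=W-\bar r-\gamma PW$ be the Bellman residual in the true environment. Lemma 6 gives $\|\nabla g\|_\infty\le\zeta+C\mathcal E$. Since $\nabla PW=\mathbb E[D_sF^\top\nabla W(F)]$, the gradient $\nabla g$ has modulus $C\Omega$.

We have $(I-\gamma P)(W-V)=g$, so $W-V=\sum_t\gamma^tP^tg$. Lemma 5(i) permits termwise differentiation and yields

$$\|\nabla W-\nabla V\|_\infty\le C\Psi(\mathcal E+\zeta). \tag{12}$$

Together with (11), this proves (4). For existence, take $W=V$ in Lemma 6.

**Part (a).** Apply Lemma 4 to the learned model. Its value function $\tilde V$ belongs to $\mathcal W$, and $G(\nabla\tilde V)$ is the gradient of its return. Differentiating its Bellman equations gives $w_H=\nabla\tilde V_H$ and $\mathcal B\nabla\tilde V=\nabla\tilde V$.

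Thus $\|w_H-\nabla\tilde V\|_\infty\le Cb^H$ and $G_\infty=G(\nabla\tilde V)$. Inequality (12) holds for $W=\tilde V$ with $\zeta=0$, and (11) now gives (2).

**Part (b).** Let $\mathcal Aw=\gamma\mathbb E[A^\top w(\tilde F)]$. By hypothesis, $\|\mathcal A^jw\|_\infty\le L_1(\gamma\lambda)^j\|w\|_\infty$. We have

$$w_H-\nabla V_H=\mathcal A(w_{H-1}-\nabla V_{H-1})+(\mathcal B\nabla V_{H-1}-\nabla V_H).$$

The last term has norm at most $C\mathcal E$ by Lemmas 4 and 6. Iterating from $w_0=\nabla V_0=0$ gives

$$\|w_H-\nabla V\|_\infty\le C\mathcal E\sum_{j<H}(\gamma\lambda)^j+Cb^H.$$

Substitution in (11) proves (3). If $\gamma\lambda<1$, then $w_H=\sum_{j<H}\mathcal A^jw_1$ converges uniformly, and we may let $H\to\infty$. $\square$

### A.2 Proof of Theorem 2

We obtain smoothness of $J$ by treating a change of policy as a model error.

For $\|z\|\le1/(2K)$, regard $(F_{\phi+z},R_{\phi+z})$ as a learned model of $(F_\phi,R_\phi)$. It satisfies Assumptions 1–3, and each of its errors is at most $2K\|z\|$. Theorem 1(a) gives

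$$\|\nabla J(\phi+z)-\nabla J(\phi)\|\le\frac{C\Psi(\Omega(\|z\|))}{1-\gamma}.$$

For general $z$, divide the segment into $\lceil2K\|z\|/h\rceil$ equal pieces. With the constant in $\Gamma$ large enough,

$$\|\nabla J(\phi+z)-\nabla J(\phi)\|\le\Gamma(1+\|z\|/h).$$

Integrating along the segment and using $\|z\|\le h/2+\|z\|^2/(2h)$, we get

$$J(\phi+z)\ge J(\phi)+\langle\nabla J(\phi),z\rangle-\frac{\Gamma h}2-\frac\Gamma h\|z\|^2.$$

Set $z=\alpha\hat g_t$ with $\alpha=h/(2\Gamma)$. Completing the square gives

$$J(\phi_{t+1})-J(\phi_t)\ge\frac\alpha2\Big(\|\nabla J(\phi_t)\|^2-\|\hat g_t-\nabla J(\phi_t)\|^2-2\Gamma^2\Big).$$

Take expectations, sum over $t<T$, and use $0\le J\le K/(1-\gamma)$. This proves (6). The two rates follow from $\Psi(\Omega(h))\le C_\theta h^\theta$ and $\Psi(\Omega(h))\le Ch\log^2(e/h)$, respectively. $\square$

### A.3 Proofs of Theorem 3 and Corollary 1

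*Proof of Theorem 3.* We give one construction for each term in the maximum and use the one whose term is largest. In all three, $s_0=0$.

**Reward gradient error.** Let all transitions be identically zero. The true rewards are $1+\epsilon_r^g\sin\phi$ and $1+\epsilon_r^g\cos\phi$, and the learned reward is $1$. Then

$$(J_1',J_2')=\frac{\epsilon_r^g}{1-\gamma}(\cos\phi,-\sin\phi).$$

The assumptions and the three claims follow directly.

**Transition gradient error.** Let $h=\min\{\epsilon_f^g,\sqrt{\epsilon_f}\}>0$, and let every reward be $2+s$. The true transitions are $h^2\sin(\phi/h)$ and $h^2\cos(\phi/h)$, and $\tilde F=0$.

The prediction error is at most $h^2$, the Jacobian error is at most $h$, and second derivatives are bounded by one. Each chain mixes in one step. The claims follow from

$$(J_1',J_2')=\frac{\gamma h}{1-\gamma}\big(\cos(\phi/h),-\sin(\phi/h)\big).$$

**Prediction error.** Let $\chi$ be the odd function with

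$$\chi'(x)=\lambda\min\{1,\max\{0,2-\lambda|x|\}\}.$$

It equals $\lambda x$ for $|x|\le1/\lambda$, is concave and nondecreasing on $[0,2]$, and is bounded by $3/2$. For $|z|\le1$, define

$$F^z_\phi(s,\xi)=\begin{cases}\chi(s)&\text{with probability }\rho,\\ \sin\phi+z&\text{with probability }1-\rho,\end{cases}\qquad R_\phi(s)=5+(5-s^2)\cos\phi.$$

The action here is $(\sin\phi,\cos\phi)$. The environments have $z=\pm\epsilon_f$, and the learned model has $z=0$.

Assumptions 1 and 2 hold with the stated constants. Copies driven by the same noise coincide after the first reset, which gives Assumption 3 with $m=1$. The prediction error is at most $\epsilon_f$. The derivatives do not depend on $z$, so both gradient errors are zero.

Let $\chi^t$ denote the $t$th iterate, and put

$$U(x)=\sum_{t\ge0}(\gamma\rho)^t\big(5-\chi^t(x)^2\big)\ge1,\qquad c_\gamma=\frac{\gamma(1-\rho)}{1-\gamma}.$$

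Decomposing each reward according to the time of the last reset gives

$$J^z(\phi)=\frac5{1-\gamma}+\cos\phi\,\big(U(0)+c_\gamma U(\sin\phi+z)\big). \tag{13}$$

The function $U$ is even. On $(0,2]$ it is differentiable, with

$$-U'(x)=2\sum_{t\ge0}(\gamma\rho)^t\chi^t(x)(\chi^t)'(x). \tag{14}$$

For $\lambda=1$, this series converges uniformly. For $\lambda>1$, concavity shows that $\chi$ has a unique positive fixed point, with slope less than one there. By monotonicity, this point attracts compact subsets of $(0,2]$ uniformly. Hence the series converges locally uniformly, which justifies (14).

All terms in (14) are nonnegative. We claim that

$$-U'(x)\ge\frac2\lambda\epsilon_f^{\beta_*}\qquad(\epsilon_f\le x\le2). \tag{15}$$

If $\beta_*=1$ or $x\ge1$, the term $t=0$ suffices. Otherwise $\lambda>1$, and we let $n$ be the largest integer with $\lambda^nx\le1$. Since $\gamma\rho\lambda^2\ge\lambda^{1-\beta_*}$, the term $t=n$ is

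$$2x(\gamma\rho\lambda^2)^n\ge2x(\lambda x)^{-(1-\beta_*)}\ge2x^{\beta_*}/\lambda.$$

This proves (15).

At $\phi=0$, the two derivatives are $c_\gamma U'(\pm\epsilon_f)$. They have opposite signs, so (15) gives claim 2.

For claim 3, put $a=|\sin\phi|$ and choose $z=\pm\epsilon_f$ with $z\sin\phi\ge0$. The two terms obtained by differentiating the product in (13) then have the same sign. Therefore

$$|(J^z)'(\phi)|\ge c_\gamma\Big(a+(1-a^2)\frac2\lambda\epsilon_f^{\beta_*}\Big)\ge\frac{c_\gamma}{2\lambda}\epsilon_f^{\beta_*},$$

where the last step follows by considering $a\ge1/2$ and $a<1/2$ separately. $\square$

*Proof of Corollary 1.* Theorem 3 gives a lower bound proportional to $x$. If $\epsilon_f=0$, its first construction still applies.

For the upper bound, we first build Jacobians from the prediction model when $\epsilon_f>0$. Put $\eta=\sqrt{\epsilon_f}$. Fix $r_0>0$ and points $z_0$ and $z_i=z_0+r_0\mathbf e_i$ in $\mathcal S$, where $\mathbf e_i$ are the coordinate vectors. For $s\in\mathcal S$, the points $y_i=s+\eta(z_i-s)$ lie in $\mathcal S$, and

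$$\mathbb E\Big\|\frac{\tilde F(y_i,\xi)-\tilde F(y_0,\xi)}{\eta r_0}-\partial_{s_i}F(s,\xi)\Big\|\le\frac{2\epsilon_f}{\eta r_0}+K\eta D.$$

Forward differences of step $\eta$ in $\phi$ have mean error at most $2\epsilon_f/\eta+K\eta$ per column. The resulting Jacobians have error $O((d+p)\sqrt{\epsilon_f})$. If $\epsilon_f=0$, a small $\eta$ makes this error arbitrarily small. Use these Jacobians whenever their error bound is below $\epsilon_f^g$.

At each iterate, choose a critic as in Theorem 1(c), which requires only the learned models. Apply Theorem 2 with $\hat g_t=G(\nabla W)$ and return a uniformly random iterate. Letting $T\to\infty$ bounds the floor by $C\Psi(\mathcal E)/(1-\gamma)$. By (5), this is $O(x^{1-\nu})$ for every $\nu>0$. $\square$

### A.4 Proofs of the Lemmas

*Proof of Lemma 1.* We use Whitney's theorem (Whitney, 1957; DeVore & Lorentz, 1993). It states that a continuous function $g$ on a compact interval $I$ is within $C_k\sup\{|\Delta_h^kg(x)|:x,x+kh\in I\}$, in the uniform norm, of a polynomial of degree less than $k$. The constant depends only on $k$.

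Let $Z$ have a fixed smooth density $\kappa$ with compact support in the interior of $\mathcal S$. Define

$$g_\eta(x)=\sum_{j=1}^k(-1)^{j+1}\binom kj\,\mathbb E\,g\Big(x+\frac{j\eta}k(Z-x)\Big).$$

All arguments lie in $\mathcal S$ by convexity. The Lipschitz bound is immediate. The approximation bound follows from

$$g(x)-g_\eta(x)=(-1)^k\,\mathbb E\,\Delta^k_{\eta(Z-x)/k}\,g(x).$$

For $\tau=j\eta/k$, the $j$th expectation equals $\tau^{-d}\int_{\mathcal S}g(y)\kappa((y-(1-\tau)x)/\tau)\,dy$. It is smooth in $x$, and its $k$th derivative in direction $\mathbf e$ is

$$\Big(-\frac{1-\tau}\tau\Big)^k\int g((1-\tau)x+\tau z)\,\partial_{\mathbf e}^k\kappa(z)\,dz.$$

Integrate first along lines parallel to $\mathbf e$. On the intersection of such a line with $\mathcal S$, the function $z\mapsto g((1-\tau)x+\tau z)$ has $k$th differences bounded by $\omega(g,\eta)$. It is therefore within $C\omega(g,\eta)$ of a polynomial of degree less than $k$.

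That polynomial integrates to zero against $\partial_{\mathbf e}^k\kappa$ along the line. The integral is thus at most $C\omega(g,\eta)$ in magnitude. Since $\tau\ge\eta/k$, the derivative bound follows. $\square$

*Proof of Lemma 2.* For smooth $f$ and $\eta\in(0,1]$,

$$\eta\|\nabla f\|_\infty+\eta^2\|\nabla^2f\|_\infty\le C\big(\|f\|_\infty+\eta^k|f|_k\big). \tag{16}$$

To see this, fix $x$ and take the Taylor polynomial of degree $k-1$ of $z\mapsto f(x+\eta(z-x))$ at $z=x$. On $\mathcal S$ it is bounded by $\|f\|_\infty+(\eta D)^k|f|_k/k!$. Equivalence of norms on polynomials of degree less than $k$ bounds its first two derivatives at $x$. These are $\eta\nabla f(x)$ and $\eta^2\nabla^2f(x)$.

Lemma 1 gives $\|g^{(n)}\|_\infty+\eta_n^k|g^{(n)}|_k\le C\omega_n$, so (16) implies (9). The series converges uniformly because $\omega(g,\eta_n)\to0$.

If $M=M_\eta(g)<\infty$, then $\omega_n\le4^{1-n}\eta M$. Hence $\|\nabla g^{(n)}\|_\infty\le CM2^{-n}$ and $\|\nabla^2g^{(n)}\|_\infty\le CM/\eta$. The gradients are uniformly summable, and

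$$\|\nabla g(x)-\nabla g(y)\|\le CM\sum_{n\ge0}\min\{2^{-n},\|x-y\|/\eta\}\le CM\psi(\|x-y\|/\eta).\qquad\square$$

*Proof of Lemma 3.* We first show that, for every $n\ge1$,

$$[P^ng]\le C_0\big(\rho^{1-2/k}\lambda^2\big)^n[g]+C_n\big(\operatorname{Lip}(g)+\operatorname{osc}g\big). \tag{17}$$

Here $C_n$ may depend on $n$, but $C_0$ does not. By Lemma 2, $\operatorname{Lip}(g)$ is finite.

Let $X:\mathcal S\to\mathcal S$ be the random $n$-step map, so that $P^ng=\mathbb E[g\circ X]$. It is $\Lambda$-Lipschitz with $\Lambda=L_1\lambda^n$. By the chain rule, its derivative is $K_n$-Lipschitz for a deterministic $K_n$. Fix $x,x+kh\in\mathcal S$ with $h\ne0$, and put

$$\nu=k\|h\|/D,\qquad\eta=\Lambda\nu\rho^{-n/k}.$$

If $\eta>1$, then

$$|\Delta_h^kP^ng(x)|\le2^k\eta^2\operatorname{osc}g\le C_n\nu^2\operatorname{osc}g.$$

If $\eta\le1$, split $g=(g-g_\eta)+g_\eta$. Mixing controls the first part. By (8) and Lemma 1,

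$$|\Delta_h^kP^n(g-g_\eta)(x)|\le C\rho^n\eta^2[g]. \tag{18}$$

For the smooth part, replace the curve $j\mapsto X(x+jh)$ by its chord. Let $h'=(X(x+kh)-X(x))/k$. Then $\|h'\|\le\Lambda\|h\|$. For $0\le j\le k$, the point $X(x)+jh'$ lies in $\mathcal S$, and Taylor's formula gives

$$\|X(x+jh)-X(x)-jh'\|\le K_nk^2\|h\|^2.$$

Using Lemma 1 again,

$$\begin{aligned}|\Delta_h^k(g_\eta\circ X)(x)|&\le\|h'\|^k|g_\eta|_k+C_n\nu^2\operatorname{Lip}(g_\eta)\\ &\le C(\Lambda\nu/\eta)^k\eta^2[g]+C_n\nu^2\operatorname{Lip}(g).\end{aligned}$$

Our choice of $\eta$ gives $(\Lambda\nu/\eta)^k=\rho^n$ and $\rho^n\eta^2=L_1^2(\rho^{1-2/k}\lambda^2)^n\nu^2$. Take expectations, add (18) and divide by $\nu^2$. The supremum over $x$ and $h$ gives (17).

Now fix $n$ so large that the first coefficient in (17) is at most $\frac14(\bar\rho\lambda^2)^n$. By (10), applied at a sufficiently small fixed scale,

$$C_n\operatorname{Lip}(g)\le\tfrac14(\bar\rho\lambda^2)^n[g]+C\operatorname{osc}g.$$

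Therefore

$$[P^ng]\le\tfrac12(\bar\rho\lambda^2)^n[g]+C\operatorname{osc}g.$$

Let $y_t=[P^tg]/(\bar\rho\lambda^2)^t$. Apply the last inequality to $P^tg$, and use (8) and $\rho\le\bar\rho\lambda^2$. This gives

$$y_{t+n}\le\tfrac12y_t+C\operatorname{osc}g.$$

For $t<n$, inequalities (17) and (10) give $y_t\le C([g]+\operatorname{osc}g)$. The recursion extends this bound to all $t$.

Combining it with (8), we obtain, for every $\eta\in(0,1]$,

$$M_{\eta\lambda^{-t}}(P^tg)\le2m(\rho\lambda)^t\frac{\operatorname{osc}g}\eta+C(\bar\rho\lambda)^t\eta\big([g]+\operatorname{osc}g\big)\le C(\bar\rho\lambda)^tM_\eta(g).$$

Both claims follow from (10) at scale $\eta\lambda^{-t}$. $\square$

*Proof of Lemma 4.* Assumption 1 gives $M_1(\bar r)\le C$. Put $r_t=P^t\bar r$. By Lemma 3,

$$\gamma^t\|\nabla r_t\|_\infty\le Cb^t,\qquad\gamma^t\|\nabla r_t(x)-\nabla r_t(y)\|\le Cb^t\psi(\lambda^t\|x-y\|).$$

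Summation bounds $\nabla V_H$ and $\nabla V-\nabla V_H$. It also gives the modulus corresponding to the first entry in the definition of $\Omega$.

For the second entry, it suffices to prove $\operatorname{Lip}(\nabla r_t)\le C\lambda^{2t}$. Drive trajectories $x_j,y_j$ from $x,y$ with the same noise. Let $\Phi_j=\partial x_j/\partial x$ and

$$e_j=\mathbb E\big[\Phi_j^\top\big(\nabla r_{t-j}(x_j)-\nabla r_{t-j}(y_j)\big)\big].$$

Then $e_0=\nabla r_t(x)-\nabla r_t(y)$ and $\|e_t\|\le KL_1^2\lambda^{2t}\|x-y\|$. For $j<t$, the chain rule gives

$$e_j-e_{j+1}=\mathbb E\Big[\Phi_j^\top\big(D_sF(x_j,\xi_j)-D_sF(y_j,\xi_j)\big)^\top\nabla r_{t-j-1}(y_{j+1})\Big].$$

Its norm is at most $C\lambda^{2j}(\bar\rho\lambda)^{t-j-1}\|x-y\|\le C\lambda^{2t}\bar\rho^{\,t-j-1}\|x-y\|$. Summing over $j$ proves the Lipschitz bound. Thus $V_H\in\mathcal W$ for a sufficiently large $C_V$.

Finally, $J_H=\int V_H\,dp_0$ is continuously differentiable in $\phi$ for finite $H$. Differentiating the recursion $V_H=\bar r+\gamma PV_{H-1}$ gives

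$$\nabla J_H=\sum_{t<H}\gamma^t\,\mathbb E\big[\nabla_\phi R(s_t,\xi_t)+\gamma D_\phi F(s_t,\xi_t)^\top\nabla V_{H-1-t}(s_{t+1})\big].$$

Its distance from $\sum_t\gamma^t\mathbb E\,q(s_t)$ is at most

$$C\sum_{t<H}\gamma^tb^{H-1-t}+\frac{C\gamma^H}{1-\gamma}.$$

This tends to zero uniformly in $\phi$. Since $J_H\to J$, differentiability and the gradient formula follow. $\square$

*Proof of Lemma 5.* Decompose $g$ as in Lemma 2 with $\eta=1$. By (9) and Lemma 3 at scale $2^{-n}$,

$$\|\nabla P^tg^{(n)}\|_\infty\le C(\bar\rho\lambda)^t\,2^n\omega_n. \tag{19}$$

(i) We have $\omega_0\le Da$. For $n\ge1$, bounding $k$th differences by first and by second differences gives $2^n\omega_n\le C\min\{a,2^{-n\theta_0}\}$. Thus

$$\sum_n2^n\omega_n\le Ca\log(e+1/a).$$

Multiplying (19) by $\gamma^t$ and summing over $n$ and $t$ gives the bound $Ca\log(e+1/a)$. Assumption 2 also gives $\|\nabla P^tg\|_\infty\le L_1\lambda^ta$, and hence the bound $L_1\Sigma_1a$. The smaller of the two is at most $C\Psi(a)$.

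(ii) The case $\epsilon_f=0$ is immediate. Otherwise write $\epsilon=\epsilon_f$, $n_*=\lceil\log_2(1/\epsilon)\rceil$ and $\bar g=g_{2^{-n_*}}$.

The hypothesis gives $\omega_n\le C\Omega(2^{-n})$. By concavity, $2^n\omega_n\le C\Omega(\epsilon)/\epsilon$ for $n\le n_*$. Summing (19) over these $n$ yields

$$\operatorname{Lip}(P^t\bar g)\le C(\bar\rho\lambda)^t\frac{\Omega(\epsilon)}\epsilon\log\frac e\epsilon.$$

Also $\|g-\bar g\|_\infty\le C\Omega(\epsilon)$, so (8) gives $\operatorname{osc}P^t(g-\bar g)\le C\rho^t\Omega(\epsilon)$. Every continuous $f$ satisfies

$$\|(\tilde P-P)f\|_\infty\le\min\{\epsilon\operatorname{Lip}(f),\operatorname{osc}f\}.$$

The sum in (ii) is therefore at most $C\Omega(\epsilon)\log(e/\epsilon)$. Since $\Omega(\epsilon)\le C\epsilon^{\theta_0}$, this is at most $C\Omega(\epsilon)\log(e+1/\Omega(\epsilon))$.

For the other bound, coupling trajectories with common noise shows that $P^tg$ has modulus $cL_1\lambda^t\Omega$. Jensen's inequality gives $\|(\tilde P-P)P^tg\|_\infty\le cL_1\lambda^t\Omega(\epsilon)$. The sum is thus also at most $C\Sigma_1\Omega(\epsilon)$. $\square$

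*Proof of Lemma 6.* Write

$$A^\top\nabla W(\tilde F)-D_sF^\top\nabla W(F)=(A-D_sF)^\top\nabla W(\tilde F)+D_sF^\top\big(\nabla W(\tilde F)-\nabla W(F)\big).$$

By the definition of $\mathcal W$ and the concavity of $\Omega$, the expected norm is at most $C_V\epsilon_f^g+KC_V\Omega(\epsilon_f)$. The reward derivative contributes at most $\epsilon_r^g$. This proves the first inequality. Replacing $(A,u,D_sF,\nabla_sR)$ by $(B,v,D_\phi F,\nabla_\phi R)$ proves the second. $\square$
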